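# How much augmentation does linearized optimal power flow need?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Saddle-point dynamics for the linearized optimal power flow problem can be made to converge by adding a penalty term for every constraint. This paper determines which of these terms are needed when each bus runs with its own time constant. Two conditions are necessary for global convergence: some variable must be damped, and certain sets of line ends must become forests when at most one end per bus is discarded. We prove that they are also sufficient for almost all line admittance magnitudes, provided that the linearized flow coefficients are nonzero, the primal-dual solution is unique up to an angle shift, and the ratios of unequal time constants avoid an explicit finite set. Under these provisos, strictly convex costs give two consequences. If the time constants are equal and no flow limit is active, a network with $c\ge1$ independent cycles needs exactly $2c-1$ penalties, and a radial network needs none. If buses within two hops have different time constants, however close, no network needs any penalty.**

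## I. INTRODUCTION

Cherukuri, Domínguez-García, and Cortés [1] introduced the *linearized optimal power flow* (ℓOPF) problem to redispatch generators after a small load change. Their formulation keeps a flow variable at each end of each line, which accounts for losses and lets every bus own its variables. The cost does not depend on flows or angles, so it is never strictly convex in all variables. They therefore set aside the plain saddle-point dynamics, and their first algorithm penalizes every constraint.

We ask which of these penalties are needed. Curvature in the generator costs already dissipates energy, and the network might carry this damping to all other variables. Loop flows are an obstruction, since they can oscillate without disturbing any bus balance. We identify the exact form of this obstruction and show that, generically, there is no other.

*Literature review:* Saddle-point dynamics go back to [2]. Sufficient conditions for convergence use local strong convexity [3], penalties on all constraints [1], [4], or auxiliary variables [5]. Holding and Lestas [6] show that limiting trajectories solve a linear differential equation; see also [4]. Our Lemma 4.5 adapts this reduction, which leaves an eigenvector condition to be checked for each instance. For a network least-squares flow, such a condition appears in [7]. Wang and Chizat [8] prove that partial curvature gives local convergence when the coupling matrix is generic among all matrices. Their conclusion fails on every uncongested meshed ℓOPF problem with equal time constants, as we show below.

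Partially damped networks are studied in [9], which asks for convergence at all parameter values. Structural controllability of symmetric matrices with free nonzero entries is treated in [10]. In the ℓOPF problem, fixed unit coefficients create repeated eigenvalues, and each line parameter occurs in several entries. Our rank computation uses the link between generic rank and matroid union [11], with an extra argument for repeated parameters. The idea that mistuning identical agents can improve stability appears in platoon control [12].

*Statement of contributions:* We study the dynamics obtained by penalizing any subset of the constraints and giving each bus a time constant. We give a combinatorial condition that is necessary for global convergence (Theorem 4.1). For nonresonant time constants and almost all line admittance magnitudes, it is also sufficient whenever the solution is unique up to an angle shift (Theorem 4.2). This covers lossy and lossless lines, congestion, and linear costs, and does not require strict complementary slackness. Under the same hypotheses, we compute the least number of penalties and give a local detuning rule that removes them all when some cost is strictly convex. The main step is to prove that a determinant is irreducible as a polynomial in the line parameters. We know of no earlier characterization of the sets of constraints whose augmentation suffices.

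## II. PRELIMINARIES

*1) Notation:* We write $[a]^+=\max\{0,a\}$. The symbol $[a]^+_b$ means $a$ if $b>0$ and $[a]^+$ if $b=0$, componentwise for vectors. For a positive diagonal matrix $T$, let $\|z\|_T^2=z^\top Tz$. The field of real rational functions of $s$ is $\mathbb R(s)$. "Almost all" refers to Lebesgue measure.

*2) Graph theory:* The network $\mathcal G$ is a connected simple graph with $N\ge2$ buses, $m$ lines, maximum degree $d$, and $c=m-N+1$ independent cycles. Its incidence matrix, for some orientation, is $B\in\mathbb R^{N\times m}$. A line $\{i,j\}$ has two opposite *ends*, $(i,j)$ and $(j,i)$. Bus $i$ *owns* the end $(i,j)$, and $E_i$ is the set of ends it owns. A set of ends is a *forest* if its elements lie on distinct lines and these lines contain no cycle.

## III. PROBLEM STATEMENT

We omit the increment symbol $\Delta$ used in [1] and measure each flow out of the bus that owns it. With $\mathcal V_g$ the set of generator buses, the ℓOPF problem is

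$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i\in\mathcal V_g}C_i(u_i),&&&&\text{(1a)}\\
\text{subject to}\quad&\textstyle\sum_{e\in E_i}f_e-u_i+\ell_i=0&&\text{for each bus }i,&&\text{(1b)}\\
&f_e-a_e(\theta_i-\theta_j)=0&&\text{for each end }e=(i,j),&&\text{(1c)}\\
&\underline u_i\le u_i\le\overline u_i,\quad \underline f_e\le f_e\le\overline f_e&&\text{for }i\in\mathcal V_g\text{ and each end }e.&&\text{(1d)}
\end{aligned}
$$

At load buses, $u_i=0$. The coefficients $a_e$ at the two ends of a line are the numbers $\alpha_{ij}$ and $\beta_{ij}$ of [1]. Throughout, these coefficients are nonzero, each $C_i:\mathbb R\to\mathbb R$ is convex and twice continuously differentiable, each lower bound is smaller than its upper bound, and (1) is feasible. We write $(W\theta)_e=a_e(\theta_i-\theta_j)$.

Scaling the admittance of a line scales both of its coefficients. We therefore fix arbitrary nonzero numbers $a^0_e$ and put $a_e=\gamma_ka^0_e$ for both ends of line $k$. We call $\gamma\in\mathbb R^m_{>0}$ the vector of *line strengths*.

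Let $x=(u;\theta;f)$. Write (1d) as $A_1x\le b_1$, with multiplier $\lambda$, and (1b)–(1c) as $A_2x=b_2$, with multiplier $y=(\mu;\nu)$. Choose a set $\mathcal P$ of *penalized* scalar constraints. Let $F$ be the cost (1a) plus one term for each member of $\mathcal P$. If its residual is $r$, this term is $r^2$ for an equality and $(e^{[r]^+}-1)^2$ for an inequality. We study

$$
\begin{aligned}
T_x\dot x&=-\nabla F(x)-A_1^\top\lambda-A_2^\top y,\\
T_\lambda\dot\lambda&=[A_1x-b_1]^+_\lambda,\qquad\lambda(0)\ge0,\\
T_y\dot y&=A_2x-b_2.
\end{aligned}\tag{2}
$$

The diagonal matrix $T=\operatorname{diag}(T_x,T_\lambda,T_y)$ assigns one time constant $\tau_i>0$ to all variables of bus $i$. These are $u_i,\theta_i,\mu_i$, the pairs $f_e,\nu_e$ with $e\in E_i$, and the multipliers of their bounds. Penalizing everything with $T=I$ gives [1, (8)], while $\mathcal P=\emptyset$ gives the plain dynamics.

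The penalties and their gradients vanish on the feasible set, so the equilibria of (2) are the primal-dual solutions of (1). The dynamics is generated by a maximal monotone operator for the inner product defined by $T$. Hence trajectories $z=(x;\lambda;y)$ exist for all $t\ge0$ and are unique, and the $\|\cdot\|_T$-distance between two of them is nonincreasing [13]. Our goal is to find the pairs $(\mathcal P,\tau)$ for which all trajectories converge.

The sufficiency result uses two hypotheses. The first is

**(U)** The primal-dual solution is unique up to adding a constant to all angles.

For the second, let $\Omega$ be the finite set consisting of $1$, $\sqrt2$, and the positive roots of the equations

$$
\frac{k_0}{w^2}+\frac{k_1}{w^2-1}+\frac{k_2}{w^2-2}=1,\qquad k_0,k_1,k_2\in\mathbb Z_{\ge0},\quad k_0+k_1+k_2\le d+1.\tag{3}
$$

We call $\tau$ *nonresonant* if no ratio $\tau_i/\tau_j\ne1$ is a quotient of two elements of $\Omega$. Equal time constants are nonresonant, and so are all time constants whose ratios are sufficiently close to one.

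## IV. CHARACTERIZATION OF CONVERGENCE

### A. Main results

Fix a primal-dual solution $z^*$. The following variables are called *damped*:

- $u_i$, if $C_i$ is not affine on any neighborhood of $u_i^*$;
- $u_i$ or $f_e$, if it has an active bound that is penalized or has zero multiplier;
- $\mu_i$ or $\nu_e$, if its equation (1b) or (1c) is penalized.

An end $e$ is *open* if neither bound on $f_e$ is active and its equation (1c) is not penalized. A bus is *free* if it has a generator whose output is at a bound and is not damped. With strictly convex costs, no bus is free.

A set of ends is *sparse* if it becomes a forest after discarding at most one end at each bus that is not free. Subsets of sparse sets are sparse. Our conditions are:

**(D)** At least one variable is damped.

**(F)** For every $\bar\tau>0$, the open ends owned by the buses with $\tau_i=\bar\tau$ form a sparse set.

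**Theorem 4.1:** *(Necessity):* For any line strengths and time constants, if (D) or (F) fails at $z^*$, then every neighborhood of $z^*$ contains a nonconstant periodic trajectory of (2).

For instance, the $2k$ ends of a cycle of length $k$ are not sparse, because at most $k$ can be discarded and a forest retains at most $k-1$. An uncongested cycle whose buses share a time constant therefore prevents convergence unless one of its equations (1c) is penalized. Penalizing all balance equations and all bounds does not help.

**Theorem 4.2:** *(Sufficiency):* Fix $\mathcal G$, $a^0$, and nonresonant time constants. There is a null set of line strengths outside which the following hold for every $\mathcal P$ and all costs, loads, and limits satisfying (U).

(i) If (D) and (F) hold, every trajectory of (2) converges to a primal-dual solution.

(ii) If only (D) holds, then along every trajectory the variables converge to their values at a primal-dual solution, with the possible exception of $f_e,\nu_e$ at open ends and of $u_i$ and its bound multiplier at free buses.

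**Corollary 4.3:** *(Least number of penalties):* Assume the hypotheses of Theorem 4.2, including (U). For $\mathcal P=\emptyset$, let $n_f$ be the number of free buses, and let $\kappa$ be the least number of open ends whose removal makes (F) true. The least number of penalties that gives global convergence is $\kappa$, except that it is one if $\kappa=0$ and (D) fails for $\mathcal P=\emptyset$. If the time constants are equal and no flow limit is active, then

$$\kappa=\max\{0,\;2c+n_f-1\}.$$

*Proof:* A penalty affects (F) only by closing one end or by making one bus cease to be free. The latter allows one more end to be discarded, which is no better than closing that end. So $\kappa$ penalties are necessary. Penalizing (1c) at $\kappa$ suitable ends gives (F), and penalizing any equality gives (D).

A sparse set has at most $(N-n_f)+(N-1)$ elements. When all $2m$ ends are open and share a time constant, this gives $\kappa\ge2c+n_f-1$. If $c\ge1$, take a connected spanning subgraph with one cycle and orient it so that each bus has one outgoing line. Take the outgoing ends of the buses that are not free. Add the ends opposite to all $N$ outgoing ends, except for one on the cycle. This set is sparse and attains the bound. If $c=0$, orient the tree toward a root, chosen free if $n_f\ge1$, and do the same without the exception. This attains the bound if $n_f\ge1$ and uses all ends if $n_f=0$. ∎

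Sparse sets are the independent sets of the union of a partition matroid and a graphic matroid. Given $z^*$, one can therefore check (F) and find a smallest set of penalties in polynomial time [11], [14].

**Corollary 4.4:** *(Detuning replaces augmentation):* Assume the hypotheses of Theorem 4.2, including (U). Suppose that one cost is strictly convex and that $\tau_i\ne\tau_j$ whenever $i\ne j$ are within two hops. Then the plain dynamics converges globally, whichever limits are active. Such time constants can be chosen from $d^2+1$ values arbitrarily close to one.

*Proof:* Condition (D) holds. The ends owned by buses with a common time constant form vertex-disjoint stars, so (F) holds. Each bus has at most $d^2$ others within two hops, and greedy coloring gives the last claim. ∎

### B. Undamped modes

Let $J$ consist of the rows of $A_2$ and the rows of $A_1$ whose multiplier at $z^*$ is positive. Put $\chi_e=1$ if a bound on $f_e$ has a positive multiplier, and $\chi_e=0$ otherwise. Define $\chi_i$ likewise for $u_i$. Let

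$$H=\begin{bmatrix}0&J^\top\\J&0\end{bmatrix},$$

and restrict $T$ to the same coordinates. A *mode* is a nonzero real vector $\psi=(\xi;\eta)$ that vanishes at all damped variables and satisfies $H\psi=\omega T\psi$ for some $\omega>0$.

We name the coordinates of $\psi$ after the variables of (2) and regard multipliers absent from $J$ as zero. For lower bounds, we reverse the signs of the row of $J$ and of the corresponding multiplier coordinate. With $w_i=\omega\tau_i$ and $e\in E_i$, the equation $H\psi=\omega T\psi$ then reads

$$
\begin{aligned}
w_i\theta_i&=-(W^\top\nu)_i,& w_i\nu_e&=f_e-(W\theta)_e,&&\text{(4a)}\\
w_if_e&=\mu_i+\nu_e+\lambda_e,& w_i\lambda_e&=\chi_ef_e,&&\text{(4b)}\\
w_iu_i&=-\mu_i+\lambda_i,& w_i\lambda_i&=\chi_iu_i\quad(i\in\mathcal V_g),&&\text{(4c)}\\
w_i\mu_i&=\textstyle\sum_{e\in E_i}f_e-u_i.&&&&\text{(4d)}
\end{aligned}
$$

The next lemma is proved in the Appendix.

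**Lemma 4.5:** *(Reduction to modes):*

(i) If a mode exists, every neighborhood of $z^*$ contains a nonconstant periodic trajectory.

(ii) Under (U), $J^\top$ is injective. Moreover, for every trajectory there is a primal-dual solution $z^\circ$ such that each coordinate that vanishes in all modes converges to its value at $z^\circ$.

The modes behind (F) come from the following equations, for a vector $\nu$ supported on a set $O$ of ends:

$$
\sum_{e\in E_i}\nu_e=0\ \text{ at each bus that is not free},\qquad W^\top\nu=0.\tag{5}
$$

**Lemma 4.6:** *(Sparsity and rank):* If $O$ is not sparse, (5) has a nonzero solution for every $\gamma$. If $O$ is sparse, it has only the zero solution for almost all $\gamma$.

*Proof:* The matrix of (5) has two blocks of rows. Columns of the first block are independent exactly when their owners are distinct and not free. Columns of the second are nonzero multiples of columns of $B$, so they are independent exactly when they form a forest. If the matrix has a nonzero minor of order $|O|$, Laplace expansion along the first block splits $O$ into two such sets. Thus $O$ is sparse.

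Conversely, let $O=X\sqcup Y$, where $X$ is the discarded set and $Y$ is a forest. Choose the rows of the owners of $X$, together with $|Y|$ rows of the second block that are independent on $Y$. Expand the resulting minor. Each nonzero term comes from a splitting $O=X'\sqcup Y'$ in which $X'$ has one end at each owner of $X$ and $Y'$ is a forest. The term is a constant times the product of the strengths of the lines of $Y'$.

Suppose that $Y'$ gives the same monomial as $Y$. Then $Y'$ arises by replacing a subset $Y_0\subseteq Y$ with the set $\bar Y_0$ of opposite ends, and $X'=(X\setminus\bar Y_0)\cup Y_0$. Hence $Y_0$ and $\bar Y_0$ have the same owners. If $Y_0$ were nonempty, a leaf of this forest would own an end in exactly one of the two sets. So $Y'=Y$. The monomial of $Y$ therefore does not cancel, and the minor is a nonzero polynomial in $\gamma$. ∎

*Proof of Theorem 4.1:* The symmetric matrix $T^{-1/2}HT^{-1/2}$ is nonzero and has zero trace, so it has a positive eigenvalue. If (D) fails, this yields a mode.

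If (F) fails at $\bar\tau$, take a nonzero solution $\nu$ of (5) on the corresponding open ends. Put $f=\nu$, put $u_i=\lambda_i=\sum_{e\in E_i}\nu_e$ at free buses, and set all other coordinates to zero. This vector vanishes at the damped variables and solves (4) with $\omega=1/\bar\tau$. In both cases Lemma 4.5(i) applies. ∎

### C. One damped variable prevents all angle oscillations

The following is the main step. It holds for arbitrary time constants.

**Proposition 4.7:** *(Modes have no angle component):* Fix $\tau$, the indicators $\chi$, and a coordinate $v$ of $\psi$ other than an angle. For almost all $\gamma$, every solution of (4) with $\omega>0$ and $\psi_v=0$ has $\theta=0$.

*Proof:* Let $\zeta$ collect the coordinates other than $\theta$, and view $W$ as a map into the $\nu$-coordinates of $\zeta$. Then (4) becomes

$$\omega T_\theta\theta=-W^\top\zeta,\qquad(\omega T_0-H_0)\zeta=-W\theta,\tag{6}$$

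where $T_\theta$ and $T_0$ are blocks of $T$. The symmetric matrix $H_0$ does not depend on $\gamma$ and has one block per bus. The graph of each block is a tree: $\mu_i$ is joined to $u_i$ and to each $f_e$, each $f_e$ is joined to $\nu_e$, and each bound multiplier is joined to its variable.

*Step 1: Two determinants.* For large $\omega$,

$$R(\omega):=(\omega T_0-H_0)^{-1}=\sum_{j\ge0}\omega^{-j-1}(T_0^{-1}H_0)^jT_0^{-1}.$$

An entry of $R$ between two coordinates of the same bus is a nonzero rational function, because the unique path between them gives its leading term. Entries between different buses vanish. Walks between $\nu$-coordinates have even length, so the $\nu$-block $\Gamma$ of $\omega R$ is a rational function of $s=\omega^2$. For $e\in E_i$, we have $\Gamma_{ee}\to1/\tau_i$ as $s\to\infty$.

Factor $W=ZDB^\top$. Here $D=\operatorname{diag}(\gamma)$, and $Z_{ek}=\pm a^0_e$ if $e$ is an end of line $k$, with $Z_{ek}=0$ otherwise. Put $S=Z^\top\Gamma Z$ and $K=B^\top T_\theta^{-1}B$. By the Cauchy–Binet formula,

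$$
p:=\det\!\big(I-s^{-1}T_\theta^{-1}W^\top\Gamma W\big)
=\sum_{|X|=|Y|}(-s)^{-|X|}\det S_{XY}\,\det K_{YX}\prod_{k\in X}\gamma_k\prod_{k\in Y}\gamma_k,\tag{7}
$$

where $X,Y$ range over sets of lines. Thus $p\in\mathbb R(s)[\gamma]$ has constant term one and degree at most two in each $\gamma_k$. Whenever $R(\omega)$ exists, a solution of (6) with $\theta\ne0$ forces $p(\omega^2,\gamma)=0$.

Now add one to the entry of $T_0$ at $v$, and let $R'$, $S'$, and $q$ be the resulting versions of $R$, $S$, and $p$. The same parity argument and expansion apply. A solution with $\psi_v=0$ also solves the altered equations. If it has $\theta\ne0$, it therefore forces $q(\omega^2,\gamma)=0$ whenever $R'(\omega)$ exists.

*Step 2: $p$ is irreducible over $\mathbb R(s)$.* The restriction of $p$ to the $\gamma_k$-axis is

$$1-h_k(s)\gamma_k^2,\qquad h_k=S_{kk}K_{kk}/s.$$

If $e,\bar e$ are the ends of line $k$, then $S_{kk}=(a^0_e)^2\Gamma_{ee}+(a^0_{\bar e})^2\Gamma_{\bar e\bar e}$, which has a positive limit at infinity. Also $K_{kk}>0$. So $h_k$ has a simple zero at infinity and is not a square in $\mathbb R(s)$. The restriction is therefore an irreducible quadratic.

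Suppose that $p=p_1p_2$ with nonconstant factors, normalized to have constant term one. On each axis, one factor restricts to this quadratic and the other to $1$. In particular, neither factor has linear terms. Since $p$ has degree two in $\gamma_k$, the factor that restricts to $1$ does not involve $\gamma_k$ at all. The lines thus split into two nonempty classes, one for each factor.

By connectedness, two lines $k,l$ of different classes meet at a bus $i$. The coefficient of $\gamma_k\gamma_l$ in $p_1p_2$ is zero. In (7), it is

$$-2S_{kl}K_{kl}/s=\pm\,2a^0_ea^0_{e'}\Gamma_{ee'}/(s\tau_i)\ne0,$$

where $e,e'$ are the ends of $k,l$ owned by $i$. This is a contradiction.

*Step 3: Only finitely many frequencies remain.* If $p$ divided $q$, their degrees and constant terms would give $p=q$. Let $e$ be an end owned by the bus of $v$, and let $k$ be its line. Using $e$ also for the coordinate $\nu_e$, the Sherman–Morrison formula gives

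$$R'_{ee}-R_{ee}=-\frac{\omega R_{ev}^2}{1+\omega R_{vv}}\ne0.$$

Hence $S'_{kk}\ne S_{kk}$ and $q\ne p$. So $p$ and $q$ are coprime in $\mathbb R(s)[\gamma]$.

By Gauss's lemma, multiplying them by nonzero elements of $\mathbb R(s)$ gives coprime $p_0,q_0\in\mathbb R[s,\gamma]$. These remain coprime in $\mathbb R(\gamma)[s]$, so some polynomial combination of them is a nonzero polynomial $r(\gamma)$. When $r(\gamma)\ne0$, they have no common root $s$. A solution with $\psi_v=0$ and $\theta\ne0$ can then occur only where $R$ or $R'$ does not exist, or where one of the two rational multipliers has a zero or pole. These frequencies form a finite set that does not depend on $\gamma$.

*Step 4: A fixed frequency.* Fix $\omega>0$ and $\gamma$, and consider the strengths $\sigma\gamma$ with $\sigma>0$. Eliminating $\theta$ from (6) gives

$$(\omega T_0-H_0)\zeta=\sigma^2W(\omega T_\theta)^{-1}W^\top\zeta.$$

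Both matrices are symmetric. Solutions for $\sigma\ne\sigma'$ therefore satisfy $\zeta^\top WT_\theta^{-1}W^\top\zeta'=0$, that is, $\theta^\top T_\theta\theta'=0$. So at most $N$ values of $\sigma$ admit a solution with $\theta\ne0$. The set of strengths admitting such a solution is semialgebraic and meets every ray in finitely many points, so it is null. Applying this to the frequencies left by Step 3 completes the proof. ∎

### D. Proof of Theorem 4.2

We exclude the null sets of Lemma 4.6 and Proposition 4.7 for all of the finitely many choices of $O$, free buses, $\chi$, and $v$.

We make one more exclusion. For $w\in\Omega\setminus\{1,\sqrt2\}$, define the directed Laplacian

$$(\mathcal L\theta)_i=\sum_{e=(i,j)\in E_i}\frac{a_e}{w^2-1-\chi_e}(\theta_i-\theta_j).$$

By the matrix-tree theorem, each principal minor of order $N-1$ has one nonzero monomial in $\gamma$ for each spanning tree. We exclude the zeros of these finitely many polynomials. The resulting null set does not depend on costs, loads, limits, or $\mathcal P$.

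Assume (D) and consider a mode. By Proposition 4.7, $\theta=0$. Then (4) gives $W^\top\nu=0$ and

$$
f_e=w_i\nu_e,\quad\lambda_e=\chi_e\nu_e,\quad(w_i^2-1-\chi_e)\nu_e=\mu_i,\quad(w_i^2-\chi_i)u_i=-w_i\mu_i,\tag{8}
$$

where the last equation applies at generator buses.

Call a bus *excited* if one of its coordinates is nonzero. At an excited bus with $w_i^2\notin\{1,2\}$, all coordinates are multiples of $\mu_i$. Hence $\mu_i\ne0$, and (4d) becomes an equation of the form (3). Thus $w_i\in\Omega$ at every excited bus. By nonresonance, all excited buses share one time constant $\bar\tau$ and one value $w=\omega\bar\tau$. Equations (8) and (4d) hold with this $w$ at the other buses too, since all their coordinates vanish.

*Case $w^2\notin\{1,2\}$.* Here $W^\top\nu=0$ reads $\mathcal L^\top\mu=0$. By (8), a damped variable at a bus $g$ is a nonzero multiple of $\mu_g$, so $\mu_g=0$. The principal minor omitting $g$ is nonzero. Hence $\mu=0$ and $\psi=0$, a contradiction.

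*Case $w^2=2$.* Now $(1-\chi_e)\nu_e=\mu_i$. If $\mu_i\ne0$ at a generator bus, all its ends have $\chi_e=0$, and (4d) gives $1=|E_i|+1/(2-\chi_i)$, which is impossible. So $\mu$ vanishes at generator buses. Define a multiplier vector $\tilde\eta$ by

$$\tilde\mu=-\mu,\qquad\tilde\nu=\nu,\qquad\tilde\lambda_e=-\chi_e\nu_e,\qquad\tilde\lambda_i=0.$$

The components of $J^\top\tilde\eta$ are $(1-\chi_e)\nu_e-\mu_i$ at $f_e$, $\mu_i$ at $u_i$, and $-W^\top\nu$ at $\theta$. All vanish. Since $J^\top$ is injective, $\mu=0$ and $\nu=0$. Again $\psi=0$, a contradiction.

*Case $w=1$.* Now $\mu_i=-\chi_e\nu_e$ for every $e\in E_i$. If $\mu_i\ne0$, then $f_e=-\mu_i$ at all these ends, and $u_i=-\mu_i$ if $i$ is a generator bus. Equation (4d) gives $(1+|E_i|)\mu_i=0$ at a load bus and $|E_i|\mu_i=0$ at a generator bus. Hence $\mu=0$.

It follows that $f_e=\nu_e=0$ whenever $\chi_e=1$. At every other end that is not open, $f_e$ or $\nu_e$ is damped, so both vanish. Also, $(1-\chi_i)u_i=0$ shows that $u_i$ vanishes unless bus $i$ is free.

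Every mode is therefore supported on the variables listed in (ii), and Lemma 4.5(ii) proves (ii). Moreover, by (4d), $\nu$ solves (5) on the open ends owned by buses with time constant $\bar\tau$. Under (F), Lemma 4.6 gives $\nu=0$, and then (4) gives $\psi=0$. So no mode exists, which proves (i). ∎

## V. EXAMPLES

*1) The nine-bus network:* The example in [1] is a ring of six load buses with three pendant generators whose costs are strictly convex. The augmented Lagrangian of [1] has 69 penalty terms for this network. Suppose that no flow limit is active. With equal time constants, the dynamics has periodic trajectories even if all constraints are penalized except the twelve equations (1c) on the ring.

Under (U) and for almost all line strengths, penalizing any one of these twelve, and nothing else, gives global convergence. To check (F), call the penalized end clockwise, and discard the counterclockwise end of each ring bus and the end of each generator bus. The same discards show that no penalty is needed if the time constant of one ring bus is changed slightly.

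*2) The null set cannot be omitted:* Take a radial network with strictly convex costs, equal time constants, no penalties, and no active flow limit. Then (D) and (F) hold. Suppose that two load leaves are attached to the same bus by lines with identical coefficients. Exchanging these branches commutes with $H$ and $T$. Vectors that change sign under the exchange vanish at all damped variables. On this subspace, $H$ is nonzero with zero trace, so a mode exists.

*3) Nonresonance cannot be omitted:* In the same network, allow arbitrary line coefficients. Give the two leaves $j,j'$ the time constant $\sqrt2$, and give their neighbor $i$ the time constant $1$. Put $\nu_{ij}=f_{ij}=1$ and $\nu_{ij'}=f_{ij'}=-1$. For $k\in\{j,j'\}$, put

$$\mu_k=\nu_{ki}=a_{ik}\nu_{ik}/a_{ki},\qquad f_{ki}=\sqrt2\,\nu_{ki}.$$

With all other coordinates zero, this is a mode with $\omega=1$ for every $\gamma$.

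## VI. CONCLUSIONS

For nonresonant time constants, almost all line strengths, and a solution that is unique up to an angle shift, we have characterized the penalties that make saddle-point dynamics solve the ℓOPF problem. One damped variable suppresses every oscillation except a family of loop flows and exchanges between saturated generators with locally affine costs. A matroid describes this family, and it can be removed by penalties or by detuning the buses.

The results are qualitative. By continuous dependence on $\tau$, no convergence rate can hold uniformly as a detuning tends to a choice that violates (F). Choosing penalties and time constants for the best rate remains open, as does the analogous classification for the projected dynamics [1, (9)].

## APPENDIX

We prove Lemma 4.5 by the dissipation argument of [4], [6], using (U) to handle active bounds with zero multiplier.

*Proof of (i):* Given a mode $(\xi;\eta)$, add $\varepsilon\xi\cos\omega t$ to $x^*$ and $\varepsilon\eta\sin\omega t$ to the multipliers of the rows of $J$. For small $\varepsilon$, positive multipliers remain positive and inactive bounds remain inactive. The mode vanishes at damped variables, so $\nabla F$ stays constant and active bounds with zero multiplier keep zero residual. The equation $H\psi=\omega T\psi$ then shows that this curve solves (2).

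*Proof of (ii):* Let $A_0$ consist of the rows of $A_1$ that are active with zero multiplier. By (U),

$$J^\top\eta+A_0^\top\lambda_0=0,\quad\lambda_0\ge0\quad\Longrightarrow\quad\eta=0,\ \lambda_0=0,$$

since otherwise a small multiple of $(\eta;\lambda_0)$ could be added to the multipliers. So $J^\top$ is injective. By Motzkin's theorem of the alternative, there is also a vector $h$ with $Jh=0$ and $A_0h>0$ componentwise.

Let $V=\frac12\|z-z^*\|_T^2$ and $\rho=T_\lambda\dot\lambda-(A_1x-b_1)$. Then $\rho\ge0$ and $\lambda^\top\rho=0$. Almost everywhere along a trajectory,

$$
\dot V=-(x-x^*)^\top\big(\nabla F(x)-\nabla F(x^*)\big)+\lambda^\top(A_1x^*-b_1)-\lambda^{*\top}\rho.\tag{A.9}
$$

All three terms are nonpositive. A given trajectory $z$ thus has a nonempty, compact, forward-invariant limit set $\Lambda$ on which $V$ is constant.

Along a trajectory $\bar z$ in $\Lambda$, all three terms vanish. The first shows that each convex summand of $F$ is affine on the segment $[x^*,\bar x(t)]$. Therefore every penalty vanishes at $\bar x(t)$. In addition, $\bar x(t)$ minimizes $F(x)-\nabla F(x^*)^\top x$, so $\nabla F(\bar x(t))=\nabla F(x^*)$. The other two terms show that multipliers of inactive bounds are zero, and that $\rho$ vanishes on the bounds included in $J$.

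For the multipliers $\bar\lambda_0$ of $A_0$, we obtain

$$\frac{d}{dt}\,h^\top T_x\bar x=-(A_0h)^\top\bar\lambda_0.$$

Since $\bar x$ is bounded, $\bar\lambda_0$ is integrable. It is also Lipschitz, so it tends to zero. Replacing $\bar z$ by a trajectory in its own limit set, which lies in $\Lambda$, we may assume that $\bar\lambda_0\equiv0$. All multipliers outside $J$ now vanish identically, so by (2) their bounds hold at all times.

The deviation $(\xi;\eta)$ of $\bar z$ from $z^*$ solves $T(\dot\xi;\dot\eta)=(-J^\top\eta;J\xi)$. It is thus a constant $(\xi_0;0)$ with $J\xi_0=0$, plus a finite sum, over distinct $\omega>0$, of terms

$$(\xi_\omega\cos\omega t+\xi'_\omega\sin\omega t;\ \ \eta_\omega\sin\omega t-\eta'_\omega\cos\omega t).\tag{A.10}$$

Both $(\xi_\omega;\eta_\omega)$ and $(\xi'_\omega;\eta'_\omega)$ solve $H\psi=\omega T\psi$.

The time average $x^*+\xi_0$ is feasible and keeps the rows of $J$ active. By convexity, it also minimizes $F(x)-\nabla F(x^*)^\top x$. Together with the multipliers of $z^*$, it is therefore a primal-dual solution $z^\circ$. By (U), $\xi_0$ is an angle shift. Each deviation of $u_i$ or $f_e$ is then a trigonometric sum with zero mean, so it either vanishes identically or takes both signs.

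A damped primal variable cannot deviate with both signs. That would make $C_i$ affine near $u_i^*$, make a penalty positive, or violate a bound outside $J$. The multiplier of a penalized equality is constant because its residual is zero. All damped variables are thus constant along $\bar z$, and every nonzero coefficient vector in (A.10) is a mode. A coordinate that vanishes in all modes consequently equals its value at $z^\circ$ along $\bar z$.

Finally, given $\varepsilon>0$, choose $t_0$ with $\|z(t_0)-\bar z(0)\|_T<\varepsilon$. Then $\|z(t_0+t)-\bar z(t)\|_T<\varepsilon$ for all $t\ge0$, so every such coordinate of $z$ converges to its value at $z^\circ$. ∎
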